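# Lower Bounds for Constrained Euclidean Regularization and Logarithmic Mistake Bounds for Learning Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online learners regularized by the relative entropy learn a $k$-literal disjunction over $n$ variables with $O(k\log n)$ mistakes, while the Perceptron can be made to err $\Omega(kn)$ times. At COLT 2006, Warmuth asked whether the squared Euclidean distance can match the entropy once linear constraints are added. We first show that the natural constraints fail. On the simplex, a construction based on the Hadamard matrix forces $\Omega(kn)$ mistakes, which is tight. On the non-negative orthant the best tuning makes $\Theta(\sqrt{kn})$ mistakes. If the initial weights are polynomially small, as they are in Winnow, then no convex constraint set containing the targets gives a bound polynomial in $k$ and $\log n$. We then give an explicit polytope on which Euclidean projection of the all-ones vector makes $O(k\log n)$ mistakes.

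## 1 Introduction

Let $S\subseteq[n]:=\{1,\dots,n\}$ be an unknown set of $k$ relevant variables, and let $X_1,X_2,\ldots\subseteq[n]$ be instances, each given as the set of variables that are switched on. An instance is positive if it meets $S$ and negative otherwise. In trial $t$ a learner holding weights $\mathbf w_t\in\mathbb R^n$ predicts positive if and only if $\mathbf w_t(X_t)\ge\theta$, where $\mathbf w(X):=\sum_{i\in X}w_i$. It then sees the label. The past examples confine the weights to

$$C_t:=\{\mathbf w:\ \mathbf w(X_q)\ge1\text{ for positive }X_q,\ \ \mathbf w(X_q)=0\text{ for negative }X_q,\ \ q<t\}.$$

A totally corrective learner picks the point of $C_t$ that minimizes a regularizer. Entropic regularizers lead to relatives of Winnow [1, 2], which makes $O(k\log n)$ mistakes. The Perceptron belongs to the Euclidean family and can make $\Omega(kn)$ mistakes. More generally, $\Omega(n)$ mistakes can be forced on any learner whose weights are an initial vector plus a linear combination of the instances [3].

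The entropy also keeps the weights non-negative, and in its normalized form it fixes their sum. Warmuth and Vishwanathan [4] observed that these constraints alone can drive the weights out of the span of the instances, where the lower bounds no longer apply. Warmuth [5] then asked whether entropic regularization can be replaced by the squared Euclidean distance plus linear constraints, and posed this as an open problem for disjunctions. We study the learner

$$\mathbf w_t:=\operatorname*{argmin}_{\mathbf w\in P\cap C_t}\|\mathbf w-c\mathbf 1\|^2 .\tag{1}$$

The parametrization is ours. It scales the margin on positive examples to 1 and leaves the constraint set $P$, the initial weight $c$ and the threshold $\theta$ free. In these units Winnow starts from $c$ of order $1/n$. To our knowledge, the only bounds previously available for (1) were the $\Omega(k\log(n/k))$ that holds for every learner [1] and a Perceptron-type $O(kn)$.

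We show that the answer is negative for non-negativity and normalization constraints, and we find the exact rates. The approach comes from Saha, Zhang and Vishwanathan [6], who studied the bundle method BMRM, another solver that keeps all its cuts and minimizes a squared norm. They built the cuts from a Hadamard matrix, so that each quadratic program has a closed-form solution and progress is visibly slow. On the simplex such cuts are not enough, because the uniform vector satisfies all of them. We add examples that steer the minimizer from one Hadamard pattern to the next, at a cost of only $O(1/n)$ in the objective.

The lower bounds leave one way out, which is to combine large initial weights with a different constraint set. We show that this works. The table summarizes the results, whose parameter ranges are given in the statements.

| Constraint set $P$ | Initial weight | Worst-case mistakes | Statement |
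|---|---|---|---|
| Simplex or non-negative $\ell_1$ ball | any | $\Theta(kn)$ | Theorems 4, 5, 11 |
| Orthant or cube | best | $\Theta(\sqrt{kn})$ | Theorem 6 |
| Orthant or cube | $c\le1/n$ | $kn^{1-o(1)}$ | Corollary 9 |
| Any convex set containing the targets | $c\le n^{-a}$, $a>0$ | not $\mathrm{poly}(k,\log n)$ | Corollary 9 |
| The polytope of Section 4 | $c=1$ | $O(k\log n)$ | Theorem 10 |

## 2 Preliminaries

Vectors are written in bold, $\mathbf 1_X$ is the indicator vector of $X$, $\|\cdot\|$ is the Euclidean norm, and $[x]_+:=\max(0,x)$. Throughout, $P\subseteq\mathbb R^n_+$ is closed and convex, $c\in[0,1]$ and $\theta\in(0,1]$. A variable is *dead* once it has appeared in a negative example, and *live* until then. Dead variables have weight zero. For $B>0$ let

$$Q_B:=\{\mathbf w\in[0,1]^n:\mathbf w([n])=B\},\qquad \overline Q_B:=\{\mathbf w\ge\mathbf 0:\mathbf w([n])\le B\}.$$

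The set $Q_k$ is the convex hull of the target vectors $\mathbf 1_S$ with $|S|=k$.

**Definition 1.** $P$ is *admissible* if $Q_k\subseteq P$. It is *$B$-normalized* if $Q_B\subseteq P\subseteq\overline Q_B$, and *unnormalized* if $[0,1]^n\subseteq P$.

The probability simplex with margin $1/k$ becomes a $k$-normalized set after scaling by $k$. The orthant and the unit cube are unnormalized.

**Definition 2.** $M(P,c,\theta)$ is the supremum of the number of mistakes of (1), over all sequences labelled by a $k$-literal disjunction on which (1) stays feasible.

Feasibility is automatic for admissible $P$. We use the usual description of a projection.

**Theorem 1** ([7, Chapter III]). *A point $\mathbf v$ of a closed convex set $C$ is the projection of $\mathbf a$ onto $C$ if and only if $\langle\mathbf v-\mathbf a,\mathbf w-\mathbf v\rangle\ge0$ for all $\mathbf w\in C$. In that case $\|\mathbf w-\mathbf v\|^2\le\|\mathbf w-\mathbf a\|^2-\|\mathbf v-\mathbf a\|^2$ for all $\mathbf w\in C$.*

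Put $F(\mathbf w):=\frac12\|\mathbf w\|^2-c\,\mathbf w([n])$, which is half the objective of (1) minus a constant. The sets $C_t$ are nested and contain $\mathbf 1_S$. Hence for admissible $P$,

$$F(\mathbf w_{t+1})-F(\mathbf w_t)\ge\tfrac12\|\mathbf w_{t+1}-\mathbf w_t\|^2,\qquad F(\mathbf w_t)\le F(\mathbf 1_S)=\tfrac k2-ck.\tag{2}$$

The next two lemmas identify the solution of (1). We call a positive example $X$ *tight* at $\mathbf v$ if $\mathbf v(X)=1$.

**Lemma 2.** *Let $P$ be $B$-normalized, let all past examples be positive, and let $\mathbf v\in Q_B\cap C_t$. Suppose that $\mathbf q=\sum_X\lambda_X\mathbf 1_X$ is a non-negative combination of past examples tight at $\mathbf v$, and that for some $\mu\ge0$*

$$q_i=v_i+\mu\ \text{ if }v_i>0,\qquad q_i\le\mu\ \text{ if }v_i=0.$$

*Then $\mathbf w_t=\mathbf v$.*

*Proof.* For $\mathbf w\in P\cap C_t$,

$$\langle\mathbf v,\mathbf w\rangle\ge\langle\mathbf q-\mu\mathbf 1,\mathbf w\rangle\ge\sum_X\lambda_X-\mu B=\langle\mathbf q-\mu\mathbf 1,\mathbf v\rangle=\langle\mathbf v,\mathbf v\rangle.$$

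Also $\langle-c\mathbf 1,\mathbf w-\mathbf v\rangle=c\,(B-\mathbf w([n]))\ge0$. Add the two inequalities and apply Theorem 1. ∎

**Lemma 3.** *Let $P$ be unnormalized. Let $\mathcal F$ be a family of past positive examples such that every past positive example contains a member of $\mathcal F$. Then $\mathbf w_t\in[0,1]^n$, and every live variable $i$ has weight*

$$c+\sum_{X\in\mathcal F:\ i\in X}\lambda_X,\qquad\text{where }0\le\lambda_X\le\frac1{\#\{\text{live variables of }X\}}.$$

*Proof.* Project $c\mathbf 1$ onto the larger set defined only by $\mathbf w(X)\ge1$ for $X\in\mathcal F$ and by $w_i=0$ for dead $i$. The Karush–Kuhn–Tucker (KKT) conditions give the displayed form, with $\lambda_X\ge0$ non-zero only for tight $X$. Tightness gives the upper bound on $\lambda_X$.

This vector is non-negative, so it satisfies the remaining examples. Each of its coordinates equals $0$ or $c$, or belongs to a tight example, and so is at most 1. It therefore lies in $P\cap C_t$ and solves (1). ∎

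## 3 Lower Bounds

We begin with the upper bound given by the standard Perceptron-type argument (compare [8]).

**Theorem 4.** *If $P$ is $k$-normalized, then $M(P,c,\frac12)\le4kn$.*

*Proof.* We have $F\ge-ck$ on $P$, so (2) gives $\sum_t\|\mathbf w_{t+1}-\mathbf w_t\|^2\le k$. A mistake changes the weight of $X_t$ by at least $\frac12$. By Cauchy–Schwarz it contributes at least $\frac1{4n}$ to this sum. ∎

For $k=1$ this is far from the truth. On the simplex the weights are then uniform over the consistent variables, so (1) is the halving algorithm and makes at most $\log_2n$ mistakes. We now show that from $k=2$ onwards Theorem 4 has the right order.

### 3.1 Normalized Weights

The Hadamard matrices of Sylvester are given by

$$\mathbf H_1=(1),\qquad\mathbf H_{2N}=\begin{pmatrix}\mathbf H_N&\mathbf H_N\\ \mathbf H_N&-\mathbf H_N\end{pmatrix}.$$

Distinct rows are orthogonal, so they agree in exactly half of their entries.

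Assume $3\le k\le n/10$. Let $N$ be the largest power of two not exceeding $n/5$, so that $N>n/10\ge k$, and write $\mathbf H=\mathbf H_N$. We use the following $4N+2k-2\le n$ variables:

- the relevant variables $\tau_1,\dots,\tau_{k-2},z,z'$;
- an irrelevant partner $\tau_j'$ for each $\tau_j$;
- $N$ groups $G_i:=\{(i,a,b):a,b\in\{\pm1\}\}$ of four irrelevant variables.

Group indices are read modulo $N$, and $G:=\bigcup_iG_i$. For $j,s\in[N]$ define the *pattern*

$$A_{j,s}:=\{(i,H_{ji},H_{si}):i\in[N]\}.$$

A pattern has exactly one variable in each group. By orthogonality,

$$|A_{j,s}\setminus A_{j',s'}|\ge N/2\qquad\text{whenever }(j,s)\ne(j',s').\tag{3}$$

Given a total weight $B\ge k$, set

$$\rho:=B-k+2,\quad\ell:=\frac\rho N,\quad r:=\lceil2\rho\rceil,\quad T:=\Big\lfloor\frac N{4\rho r}\Big\rfloor,\quad m_s:=r\,(T+1-s).$$

For $s\in[T]$ we have $r\le m_s\le N$ and $m_s\ell\le\frac14$.

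The adversary first presents the pairs $\{\tau_j,\tau_j'\}$ for all $j\in[k-2]$. It then runs phases $j=1,\dots,k-2$. Phase $j$ consists of rounds $s=1,\dots,T$, followed by the singleton $\{\tau_j\}$. In round $s$ the adversary presents the $N$ *steering examples*

$$X_{j,s,i}:=\{\tau_j\}\ \cup\bigcup_{g=1}^{m_s-r}G_{i+g}\ \cup\bigcup_{g=m_s-r+1}^{m_s}\big(G_{i+g}\cap A_{j,s}\big),\qquad i\in[N],\tag{4}$$

and then the *test example* $Y_{j,s}:=\{z\}\cup(G\setminus A_{j,s})$. All of these examples are positive.

**Theorem 5.** *Let $3\le k\le n/10$ and $B\ge k$, and let $P$ be $B$-normalized. Every test example has weight zero when it is presented, so $M(P,c,\theta)\ge(k-2)T$ for all $c$ and $\theta$. In particular, if $B=k$ and $n\ge160$, then*

$$M(P,c,\theta)\ge\frac{(k-2)\,n}{320}.$$

*Proof.* Fix $(j,s)$ and write $m=m_s$. We claim that when $Y_{j,s}$ arrives the learner holds the vector $\mathbf v$ with

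$$(v_{\tau_h},v_{\tau_h'})=\begin{cases}(1,0)&h<j,\\(1-m\ell,\ m\ell)&h=j,\\(\frac12,\frac12)&h>j,\end{cases}$$

with weight $\ell$ on each variable of $A_{j,s}$, and with weight zero elsewhere. Its entries lie in $[0,1]$ and sum to $k-2+\rho=B$, so $\mathbf v\in Q_B$.

First we check that $\mathbf v$ satisfies all past examples.

- Each pair has weight exactly 1.
- The singleton and the steering examples of a phase $h<j$ contain $\tau_h$, which has weight 1.
- A steering example of the current round has weight $1-m\ell+m\ell=1$.
- A steering example of an earlier round $s'$ of phase $j$ contains $\tau_j$ and $m_{s'}-r\ge m$ whole groups. Each group has weight $\ell$, so the example has weight at least 1.
- An earlier test example $Y_{j',s'}$ has weight $\ell\,|A_{j,s}\setminus A_{j',s'}|\ge\rho/2\ge1$, by (3).

Next we supply the multipliers for Lemma 2. Let

$$\Lambda:=1-2m\ell\ge\tfrac12,\qquad\mu:=\frac{\Lambda m}N-\ell.$$

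Since $\Lambda r\ge\rho=N\ell$, we have

$$\mu\ge\frac{\Lambda(m-r)}N\ge0.\tag{5}$$

Give multiplier $\Lambda/N$ to each steering example of the current round, and $m\ell+\mu$ to the pair $\{\tau_j,\tau_j'\}$. Give $\frac12+\mu$ to each pair with $h>j$, and $1+\mu$ to each singleton $\{\tau_h\}$ with $h<j$. All these examples are tight. Let $\mathbf q$ be the resulting combination.

At $\tau_j$ the value of $\mathbf q$ is $\Lambda+m\ell+\mu=1-m\ell+\mu$, as required. Every other variable $\tau_h$ or $\tau_h'$ of positive weight lies in exactly one of the chosen examples, whose multiplier is that weight plus $\mu$.

A variable of $A_{j,s}$ lies in exactly $m$ of the sets (4), so there $\mathbf q$ equals $\Lambda m/N=\ell+\mu$. A variable of $G\setminus A_{j,s}$ lies in exactly $m-r$ of them, so there $\mathbf q$ is at most $\mu$ by (5). On all remaining variables both $\mathbf q$ and $\mathbf v$ vanish.

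Lemma 2 now proves the claim. Since $\mathbf v(Y_{j,s})=0<\theta$, each test example is a mistake. For $B=k$ and $n\ge160$ we have $\rho=2$, $r=4$ and $T=N/32>n/320$. ∎

The case $k=2$ needs patterns that overlap less, and is treated in Appendix A.

Changing the normalization does not rescue the method. Let $3\le k\le n/10$ and $P=\{\mathbf w\ge\mathbf 0:\mathbf w([n])=B\}$ with $B\ge k$. If $B\le n^{1/3}$, Theorem 5 gives $\Omega(n^{1/3})$ mistakes. If $B>n^{1/3}$, present disjoint negative examples of size $\lceil n^{2/3}\rceil$. The live weights stay uniform and at least $B/n$, so all $\Omega(n^{1/3})$ of these examples are mistakes.

### 3.2 Non-negative Weights

Dropping the normalization improves the worst case, provided the initial weight is tuned. The improvement stops at a square root.

**Theorem 6.** *Let $P$ be unnormalized and $1\le k\le n/256$. Then $M(P,c,\theta)\ge\sqrt{kn}/40$ for all $c$ and $\theta$, while $M(P,\sqrt{k/n},\frac12)\le6\sqrt{kn}$.*

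*Proof.* By Lemma 3, live variables have weight at least $c$. If $c>\frac14$, disjoint negative examples of size four therefore give $\lfloor(n-k)/4\rfloor\ge\sqrt{kn}/40$ mistakes.

Suppose $c\le\frac14$. Put $b:=\lfloor\frac14\sqrt{n/k}\rfloor$, so that $b\ge4$ and $b\ge\frac15\sqrt{n/k}$. Assign to each relevant variable $\tau$ its own $b$ blocks of $8b$ irrelevant variables. All blocks are disjoint, and together they use $8kb^2\le n/2$ variables. Present $\{\tau\}\cup D$ for every $\tau$ and every block $D$ of $\tau$. Then repeatedly choose four blocks not chosen before, take half of each, and present the union as a negative example.

Every block keeps at least $4b$ live variables. By Lemma 3 each multiplier is at most $\frac1{4b}$, so each relevant variable has weight at most $c+\frac14\le\frac12$. A block not yet chosen thus has weight at least $\frac12$, and by Lemma 3 this weight is spread evenly over it. Each negative example has weight at least $4\cdot\frac14\ge\theta$ and is a mistake. There are $\lfloor kb/4\rfloor\ge kb/8\ge\sqrt{kn}/40$ of them.

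For the upper bound let $\theta=\frac12$ and $c>0$. Since $F\ge-c^2n/2$, (2) gives $\sum_t\|\mathbf w_{t+1}-\mathbf w_t\|^2\le k+c^2n$. A mistake on an instance with at most $\frac1{2c}$ live variables contributes at least $c/2$ to this sum, by Cauchy–Schwarz. An instance with more live variables is predicted positive, so a mistake on it kills more than $\frac1{2c}$ variables. Hence

$$M(P,c,\tfrac12)\le\frac{2(k+c^2n)}c+2cn=\frac{2k}c+4cn.$$

Taking $c=\sqrt{k/n}$ finishes the proof. ∎

### 3.3 Arbitrary Constraints

We now allow any admissible $P$. As long as the solution on the orthant has total weight at most $k$ and many variables are unused, $P$ can hardly move it.

**Lemma 7.** *Let $\mathbf w$ solve (1) for an admissible $P$, and let $\mathbf w^\circ$ solve it for $\mathbb R^n_+$ with the same examples. Suppose that $\mathbf w^\circ([n])\le k$ and that a set $U$ of at least $k$ variables meets no past example. Then $\|\mathbf w-\mathbf w^\circ\|\le k/\sqrt{|U|}$.*

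*Proof.* By Lemma 3, $\mathbf w^\circ$ lies in $[0,1]^n$ and equals $c$ on $U$. Let $\delta:=k-\mathbf w^\circ([n])$, so that $0\le\delta\le k-c|U|$. Let $\mathbf u:=\mathbf w^\circ+\frac{\delta}{|U|}\mathbf 1_U$. Its entries on $U$ are at most $k/|U|\le1$, so $\mathbf u\in Q_k\cap C_t\subseteq P\cap C_t$. By Theorem 1 and the optimality of $\mathbf w$,

$$\|\mathbf w-\mathbf w^\circ\|^2\le\|\mathbf w-c\mathbf 1\|^2-\|\mathbf w^\circ-c\mathbf 1\|^2\le\|\mathbf u-c\mathbf 1\|^2-\|\mathbf w^\circ-c\mathbf 1\|^2=\frac{\delta^2}{|U|}\le\frac{k^2}{|U|}.\qquad∎$$

It remains to force many mistakes while keeping the total weight small. We do this with a counter in which a small example makes many larger ones redundant. Define

$$\bar n:=\min\{n,\lfloor1/c\rfloor\},$$

with $\bar n:=n$ when $c=0$.

**Theorem 8.** *Let $K,L\ge1$ be integers, and put $R:=\lceil2K/\theta\rceil+1$ and $V:=k+2KR^L$.*

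*(a) If $P$ is unnormalized and $V\le\theta\bar n/4$, then $M(P,c,\theta)\ge k\binom{K+L}L$.*

*(b) If $P$ is admissible, $K<k$ and $V\le\theta^2\bar n/(32k^2)$, then $M(P,c,\theta)\ge(k-K)\binom{K+L}L$.*

*Proof.* Take relevant variables $\tau_1,\dots,\tau_k$. For $d\in[L]$ and $0\le a<K$, take disjoint blocks $D_{d,a}$ of $R^d$ irrelevant variables. Since $R\ge3$, this uses at most $V$ variables. Extend them to a set of $\bar n$ variables. If $\bar n<n$, present the complement of that set as a negative example. Exactly $\bar n$ variables are now live, and $c\bar n\le1$.

Consider the prefix tree of all strings $\alpha=(\alpha_1,\dots,\alpha_d)$ of non-negative integers with $0\le d\le L$ and $|\alpha|:=\sum_e\alpha_e\le K-1$. It has

$$\sum_{d=0}^L\binom{K-1+d}d=\binom{K+L}L$$

nodes. Let $p:=k$ in case (a) and $p:=k-K$ in case (b). In phase $j=1,\dots,p$ we traverse the tree in post-order, taking children in increasing order. At node $\alpha$ we present the positive example

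$$X_{j,\alpha}:=\{\tau_j\}\cup D_{1,\alpha_1}\cup\dots\cup D_{d,\alpha_d}.$$

The phase ends at the root, with the singleton $\{\tau_j\}$. We show that every $X_{j,\alpha}$ is a mistake.

Fix $j$ and $\alpha$. Let the *frontier* consist of the children of $\alpha$ together with the nodes $(\alpha_1,\dots,\alpha_{e-1},a)$ for $e\le d$ and $a<\alpha_e$. It has at most $(K-|\alpha|)+|\alpha|=K$ nodes. Every node visited earlier in this phase has a frontier node as a prefix. So Lemma 3 applies to the orthant solution $\mathbf w^\circ$, with $\mathcal F$ consisting of the frontier examples of phase $j$ and the singletons $\{\tau_h\}$ for $h<j$.

The singletons do not meet $X_{j,\alpha}$. A frontier example of depth $e$ has at least $R^e$ live variables, so its multiplier is at most $R^{-e}$. It meets $X_{j,\alpha}$ in exactly $1+R+\dots+R^{e-1}<R^e/(R-1)$ variables. Therefore

$$\mathbf w^\circ(X_{j,\alpha})\le cV+\frac K{R-1}\le\frac V{\bar n}+\frac\theta2.\tag{6}$$

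In case (a) the learner holds $\mathbf w^\circ$, since $\mathbf w^\circ\in[0,1]^n\subseteq P$. The bound (6) is at most $3\theta/4$, so the example is a mistake.

In case (b), each member of $\mathcal F$ adds at most 1 to the total weight, so

$$\mathbf w^\circ([n])\le c\bar n+(p-1)+K\le k.$$

At least $\bar n-V\ge\bar n/2\ge k$ variables meet no example. By Lemma 7 and Cauchy–Schwarz, the learner's weight on $X_{j,\alpha}$ exceeds $\mathbf w^\circ(X_{j,\alpha})$ by at most $\sqrt{2k^2V/\bar n}\le\theta/4$. It is thus at most $\frac\theta{32}+\frac\theta2+\frac\theta4<\theta$. ∎

**Corollary 9.** *The following hold as $\bar n\to\infty$.*

*(i) For fixed $k\ge2$, uniformly over all admissible $P$ and all $\theta$,*

$$M(P,c,\theta)=\Omega\big((\log\bar n/\log\log\bar n)^{k-1}\big).$$

*(ii) If $\theta$ is fixed, $k=\bar n^{o(1)}$ and $\log k/\log\log\bar n\to\infty$, then $M(P,c,\theta)\ge\bar n^{1-o(1)}$ for every admissible $P$.*

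*(iii) If $\theta$ is fixed and $1\le k\le\theta\bar n/8$, then $M(P,c,\theta)\ge k\,\bar n^{1-o(1)}$ for every unnormalized $P$.*

*Proof.* (i) If $\theta\ge(\log\bar n)^{-k}$, use Theorem 8(b) with $K=k-1$. Here $\log R=O(\log\log\bar n)$, so we may take $L=\Omega(\log\bar n/\log\log\bar n)$.

Otherwise let $b:=\lfloor\frac12(\log\bar n)^k\rfloor$. Keep $\bar n$ live variables as before, and present a positive example $X$ made of one relevant and $b-1$ irrelevant variables. Then present those irrelevant variables one at a time as negative singletons. By Lemma 3 the live variables of $X$ always have equal weight under $\mathbf w^\circ$, hence weight at least $1/b$, and $\mathbf w^\circ([n])\le2\le k$. By Lemma 7, for large $\bar n$ the learner gives each of them weight at least

$$\frac1b-k\sqrt{2/\bar n}\ \ge\ \frac1{2b}\ \ge\ \theta.$$

It therefore makes at least $b-1$ mistakes.

(ii), (iii) Use Theorem 8(b) with $K=\lfloor k/2\rfloor$ for (ii), and Theorem 8(a) with $K=\lceil\exp\sqrt{\log\bar n}\,\rceil$ for (iii). Take the largest permitted $L$. In both cases $R=\Theta(K)=\bar n^{o(1)}$, so $R^L=\bar n^{1-o(1)}$. Moreover $L\le\log\bar n/\log K$, which gives $L\log L=o(\log\bar n)$. Hence

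$$\binom{K+L}L\ge(K/L)^L=R^Le^{-O(L\log L)}=\bar n^{1-o(1)}.\qquad∎$$

If $c\le n^{-a}$ for a fixed $a>0$, then $\log\bar n=\Theta(\log n)$. Part (i) then rules out $O(k\log n)$ already for $k=3$. Letting $k$ range over the constants, it rules out every polynomial in $k$ and $\log n$.

When $c\le1/n$, every example in the proof of Theorem 8 is a mistake. The theorem then also holds for the conservative learner, which records a constraint only after erring.

## 4 An algorithm with mistake bound $O(k\log n)$

By Corollary 9, a successful learner with admissible constraints must have $c\ge n^{-o(1)}$. A large $c$ rewards total weight through the linear term of $F$. We make the learner pay for this weight out of a fixed budget, at a price per unit that rises each time a coordinate doubles.

Let $J:=\lceil\log_2(8n)\rceil$ and

$$\phi(x):=x+\frac1J\sum_{j=1}^J\big[x-2^{-j}\big]_+,\qquad\Phi(\mathbf w):=\sum_{i=1}^n\phi(w_i),\qquad P^\star:=\{\mathbf w\ge\mathbf 0:\Phi(\mathbf w)\le2k\}.$$

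The function $\phi$ is convex and piecewise linear, and $x\le\phi(x)\le2x$ for $x\ge0$. So $P^\star$ is an admissible polytope, and it does not depend on the data. On $[2^{-J},1]$ the slope of $\phi$ grows logarithmically, as does the slope of $x\log x$. With slack variables that do not enter the objective, $P^\star$ is described by $O(n\log n)$ inequalities.

> **Algorithm 1.** Euclidean projection with a dyadic budget.
>
> **Require:** $n$, $k$ and an initial weight $c\in(0,1]$.
>
> For $t=1,2,\dots$:
>
> 1. Let $\mathbf w_t$ minimize $\|\mathbf w-c\mathbf 1\|^2$ subject to $\mathbf w\in C_t$, $\mathbf w\ge\mathbf 0$ and
> $$\xi_{ij}\ge0,\qquad\xi_{ij}\ge w_i-2^{-j},\qquad\sum_iw_i+\frac1J\sum_{i,j}\xi_{ij}\le2k.$$
> 2. Predict positive if and only if $\mathbf w_t(X_t)\ge\frac14$.
> 3. Receive the label and add its constraint.

### 4.1 Mistake Bound

**Theorem 10.** *For every $c\in(0,1]$,*

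$$M(P^\star,c,\tfrac14)\le\frac{48\,k\lceil\log_2(8n)\rceil}c.$$

*Proof.* On $P^\star$ we have $F\ge-2ck$. By (2), $F(\mathbf w_t)$ never decreases and grows by at most $k/2+ck\le3k/2$ in total. It suffices to show that each mistake raises it by at least $c/(32J)$. Fix a mistake on $X=X_t$, and write $\mathbf w=\mathbf w_t$ and $\mathbf w'=\mathbf w_{t+1}$.

*Case 1: every live variable has weight above $c/2$.* If $X$ is negative, then $\mathbf w'$ vanishes on $X$, so

$$\|\mathbf w'-\mathbf w\|^2\ge\sum_{i\in X}w_i^2\ge\frac c2\,\mathbf w(X)\ge\frac c8.$$

If $X$ is positive, it has fewer than $\frac1{2c}$ live variables and its weight rises by at least $\frac34$. So $\|\mathbf w'-\mathbf w\|^2\ge9c/8$. Either way, (2) shows that $F$ rises by at least $c/16$.

*Case 2: some live variable $i_0$ has $w_{i_0}\le c/2$.* The function $\Phi$ is a maximum of finitely many affine functions, so $\Phi\le2k$ is a finite system of linear inequalities. Collecting their KKT multipliers gives $\nu\ge0$ and $\mathbf g\in\partial\Phi(\mathbf w)$ with $\nu\,(\Phi(\mathbf w)-2k)=0$ and

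$$\langle\mathbf w-c\mathbf 1+\nu\mathbf g,\ \mathbf v-\mathbf w\rangle\ge0\qquad\text{for all }\mathbf v\in C_t\cap\mathbb R^n_+.\tag{7}$$

Take $\mathbf v=\mathbf w+\mathbf 1_{\{i_0\}}$ in (7). Since $g_{i_0}\le2$, we get $\nu\ge c/4$. Next take $\mathbf v=\mathbf w'$. Using the convexity of $F$ and $\nu\,(\Phi(\mathbf w')-\Phi(\mathbf w))\le0$, we obtain

$$F(\mathbf w')-F(\mathbf w)\ge-\nu\langle\mathbf g,\mathbf w'-\mathbf w\rangle\ge\nu E,\qquad E:=\Phi(\mathbf w')-\Phi(\mathbf w)-\langle\mathbf g,\mathbf w'-\mathbf w\rangle.\tag{8}$$

By the sum rule for subdifferentials, $JE$ is a sum over all variables $i$ and breakpoints $\beta\in\{2^{-1},\dots,2^{-J}\}$ of the non-negative terms

$$[w_i'-\beta]_+-[w_i-\beta]_+-\gamma_{i,\beta}\,(w_i'-w_i),$$

where $\gamma_{i,\beta}$ is a subgradient of $[\,\cdot-\beta]_+$ at $w_i$. Such a term equals $[w_i'-\beta]_+$ if $w_i<\beta$. It equals $\beta$ if $w_i>\beta$ and $w_i'=0$.

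Suppose $X$ is positive, so that $\mathbf w(X)<\frac14$ and $\mathbf w'(X)\ge1$. For $i\in X$, the smallest breakpoint strictly above $w_i$ exists and is at most $2w_i+2^{-J}$. Keeping only these terms gives

$$JE\ge\mathbf w'(X)-2\mathbf w(X)-n2^{-J}\ge1-\tfrac12-\tfrac18=\tfrac38.$$

Suppose $X$ is negative, so that $\mathbf w(X)\ge\frac14$ and $\mathbf w'$ vanishes on $X$. The breakpoints strictly below $w_i$ form a geometric series with sum at least $\min(w_i,1)-2^{-J}$. Hence

$$JE\ge\min(\mathbf w(X),1)-n2^{-J}\ge\tfrac14-\tfrac18=\tfrac18.$$

For both labels, (8) gives $F(\mathbf w')-F(\mathbf w)\ge\frac c4\cdot\frac1{8J}$. ∎

With $c=1$ the bound is $O(k\log n)$, as for Winnow. For $k\le n^{1-\eta}$ with fixed $\eta>0$, no learner does better by more than a constant factor [1].

The dependence on $c$ is also nearly optimal. Let $c=n^{-a}$ with fixed $a\in(0,1]$, and let $k$ be as in Corollary 9(ii). Then that corollary and Theorem 10 give

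$$\min_{P\text{ admissible}}M(P,n^{-a},\tfrac14)=n^{a+o(1)}.$$

## 5 Discussion and Conclusions

We have answered Warmuth's question for disjunctions. The constraints that accompany the entropy do not explain its mistake bound. Non-negativity lowers the Euclidean worst case only to $\Theta(\sqrt{kn})$, and normalizing the total weight to $k$ restores the $\Theta(kn)$ of the Perceptron. Other linear constraints do achieve $O(k\log n)$, but an admissible set can do so only with initial weights far larger than those of Winnow.

Hadamard matrices have a long history in lower bounds for online learning [3, 4]. Those arguments need the weights to stay in the span of the instances, and the later bounds of [9] need rotation invariance. The learner (1) has neither property, which is why we follow [6] and compute its iterates directly.

The steering in Theorem 5 is related to the lower bound of Warmuth, Glocer and Rätsch for LPBoost [10], where a linear program moves all its weight for a tiny change in value. In our construction the heavy pair $\{\tau_j,\tau_j'\}$ dominates the squared norm and plays the part of the linear objective. The counter in Theorem 8 is in the spirit of Klee and Minty [11]. The proof of Theorem 10 adapts the progress argument for totally corrective entropic methods [2, 12], with the Bregman divergence supplied by a constraint.

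Two finer questions remain. Theorems 5 and 6 use the fact that correctly classified examples are recorded too. For the conservative learner on the simplex with fixed $k$, we have only the polylogarithmic lower bound of Theorem 8. Likewise, for fixed $k$ and $c\le1/n$, we do not know whether every admissible $P$ suffers polynomially many mistakes.

## References

[1] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[2] P. M. Long and X. Wu. Mistake bounds for maximum entropy discrimination. In *NIPS*, 2004.

[3] J. Kivinen, M. K. Warmuth and P. Auer. The Perceptron algorithm versus Winnow: Linear versus logarithmic mistake bounds when few input variables are relevant. *Artificial Intelligence*, 97:325–343, 1997.

[4] M. K. Warmuth and S. V. N. Vishwanathan. Leaving the span. In *COLT*, 2005.

[5] M. K. Warmuth. Can entropic regularization be replaced by squared Euclidean distance plus additional linear constraints. In *COLT*, LNAI 4005, 2006. doi:10.1007/11776420_48.

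[6] A. Saha, X. Zhang and S. V. N. Vishwanathan. Lower bounds for BMRM and faster rates for training SVMs. arXiv:0909.1334, 2009.

[7] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms I*. Springer, 1993.

[8] Y. Li and P. M. Long. The relaxed online maximum margin algorithm. *Machine Learning*, 46:361–387, 2002.

[9] M. K. Warmuth, W. Kotłowski and E. Amid. A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625, 2020.

[10] M. K. Warmuth, K. Glocer and G. Rätsch. Boosting algorithms for maximizing the soft margin. In *NIPS*, 2007.

[11] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.

[12] M. K. Warmuth, J. Liao and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *ICML*, 2006.

## Appendix

### A Two Relevant Variables

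**Theorem 11.** *Let $k=2$ and $n\ge320$, and let $P$ be $2$-normalized. Then $M(P,c,\theta)\ge n/640$ for all $c$ and $\theta$.*

*Proof.* Take $N$ and the groups $G_i$ as in Section 3.1, so that $N=2^d\ge64$. Let the relevant variables be $\tau$ and $z$, and put $T:=N/64$.

Index the rows and columns of $\mathbf H$ by $\mathbb F_2^d$, so that $H_{a,i}=(-1)^{a\cdot i}$. The groups keep their cyclic order. Identify $\mathbb F_2^d$ additively with the field of $N$ elements. Fix a field element $\omega\notin\{0,1\}$ and distinct elements $a_1,\dots,a_T$, and define

$$A_s:=\{(i,H_{a_s,i},H_{\omega a_s,i}):i\in\mathbb F_2^d\}.$$

For $s\ne s'$ the vectors $a_s+a_{s'}$ and $\omega(a_s+a_{s'})$ are linearly independent over $\mathbb F_2$. The two patterns agree in group $i$ exactly when $i$ is orthogonal to both vectors. Hence $|A_s\setminus A_{s'}|=3N/4$.

Let $r:=4$ and $m_s:=N/4+4(T-s)$, so that $N/4\le m_s<5N/16$. In round $s$ present the $N$ sets (4), built from $\tau$ and $A_s$, and then $Y_s:=\{z\}\cup(G\setminus A_s)$.

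Fix $s$, and write $m=m_s$ and $\ell:=1/(N-m)$. Let $\mathbf v$ have weight $1-m\ell$ on $\tau$, weight $\ell$ on each variable of $A_s$, and zero elsewhere. Then $\mathbf v\in Q_2$. The current steering examples are tight. Earlier ones contain $\tau$ and at least $m$ whole groups, so they are satisfied. Earlier test examples have weight $\frac{3N/4}{N-m}\ge1$.

Give each current steering example the multiplier $\Lambda/N$, where

$$\Lambda:=\frac{N(N-2m-1)}{(N-m)^2},\qquad\mu:=\frac{\Lambda m}N-\ell.$$

Since $7m+4\le3N$, we have $4\Lambda/N\ge\ell$, and so $\mu\ge\Lambda(m-4)/N\ge0$. The combination $\mathbf q$ equals $\ell+\mu$ on $A_s$ and $\Lambda(m-4)/N\le\mu$ on $G\setminus A_s$. At $\tau$ it equals $\Lambda$, and

$$\Lambda-\mu=\frac{N-2m-1}{N-m}+\frac1{N-m}=1-m\ell.$$

On all other variables both $\mathbf q$ and $\mathbf v$ vanish. By Lemma 2 the learner holds $\mathbf v$ when $Y_s$ arrives. As $\mathbf v(Y_s)=0$, it makes at least $T>n/640$ mistakes. ∎
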